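# Optimal Recovery of the Input from the Gradients of Random Maxout Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tseran and Montúfar observed that the law of the input-output Jacobian of a random maxout network varies with the input. We ask how much of the input can be recovered from a single Jacobian when the weights are unknown. For wide networks with zero biases we determine the best squared correlation attainable by any estimator, uniformly in the depth and the number of outputs. The top right singular vector attains it, and below an explicit threshold every estimator fails. Beyond logarithmic depth, the gradient of one output is as informative as the whole Jacobian. For rank 5 and constant width, its cosine with the input is about $\pm2/3$. With Gaussian biases we find a second threshold, in the weight variance. It equals the square of the variance constant recommended for initialization.

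## 1 Introduction

We study the gradients of a randomly initialized maxout network as a source of information about its input. An observer receives the Jacobian at an unknown point. The observer knows the architecture and the parameter distribution, but neither the parameters nor the output. For ReLU networks this observation is useless, because its law is the same at every input (Hanin & Nica, 2020). For maxout networks of rank at least three, we show that it can reveal a constant fraction of the input, and we compute that fraction.

**Maxout networks.** Maxout units (Goodfellow et al., 2013) return the largest of $K$ affine functions. Tseran & Montúfar (2023) bounded the moments of one directional derivative of a maxout network and expressed its law through the angles between tangent vectors and activations. They argued heuristically that these angles close up with depth. Their decomposition of a layer along its input is our starting point. Their results concern a direction fixed in advance, so they do not say whether the input can be found from the Jacobian.

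**Spectrum of the Jacobian.** Pennington et al. (2017) described the singular value distribution of Jacobians using free probability. Dadoun et al. (2025) studied the norm in a model whose gates are independent of the weights. For products of Gaussian matrices, Newman (1986) and Hanin & Paouris (2021) controlled singular values through volumes, an idea we reuse. The information we look for comes from the dependence between gates and weights, which leaves no trace in the limiting singular value distribution.

**Spiked models.** Thresholds for principal components go back to Baik et al. (2005) and Paul (2007). Perry et al. (2018) studied when these thresholds are optimal among all procedures. The closest result we know for deep networks is by Wang et al. (2024), who track spikes of a data matrix through a fixed number of random layers. There the alignment with the signal cannot increase with depth. Here the network itself creates the signal, the depth is unrestricted, and the upper bounds cover all estimators.

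**Saliency maps and inversion.** Adebayo et al. (2018) found that some explanation methods still display the input after the weights are randomized. Nie et al. (2018) explained this for guided backpropagation in random ReLU networks, where the plain gradient behaves like noise. We show that for maxout networks the plain gradient displays the input. Recovering the input from maxout *outputs* with known weights is a different problem (Bruna et al., 2014).

**Contributions.**

- We give the **exact law**, at finite width, of the angle between the input and the span of any number of gradients (Theorem 3.1).
- We derive the **optimal recovery** achievable with zero biases, for every depth and number of outputs (Theorem 3.2). This yields sharp thresholds in the architecture (Corollary 4.1).
- For deep networks with Gaussian biases we find the optimal recovery and a **critical weight variance** (Theorem 3.3).

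## 2 Preliminaries

**Architecture.** We use the model of Tseran & Montúfar (2023). There are $n=n_0$ inputs, $L-1\ge1$ hidden layers
$$x^{(l)}_i=\max_{j\in[K]}\{\langle W^{(l)}_{i,j},x^{(l-1)}\rangle+b^{(l)}_{i,j}\},\qquad i\in[n_l],$$
and a linear layer with $m=n_L$ outputs. All parameters are independent. Hidden weights are $N(0,c/n_{l-1})$ and output weights are $N(0,1/n_{L-1})$. The biases are either all zero or distributed like the weights of their layer.

Let $\Xi_l$ be $x^{(l)}$ divided by the standard deviation of the pre-activations given $x^{(l-1)}$. The entries of all the $\Xi_l$ are independent maxima of $K$ standard Gaussians. We write $M$ for their second moment, so $M=1$ for $K=2$ and $M>1$ for $K\ge3$. The recommended *maxout initialization* is $c=1/M$.

For a hidden layer, the share of the pre-activation variance due to the weights is
$$\hat\rho_l=1\ \text{ (zero biases)},\qquad \hat\rho_l=\frac{\|x^{(l-1)}\|^2}{1+\|x^{(l-1)}\|^2}\ \text{ (Gaussian biases)}.$$
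For the output layer we set $\hat\rho_L=0$.

**The recovery problem.** The input is $x^{(0)}=re_0$, where $r>0$ is fixed and $e_0$ is uniform on the unit sphere, independent of the parameters. Let $J\in\mathbb R^{m\times n}$ be the Jacobian at this point. The *optimal overlap* is
$$R=\sup_{\hat e}\ \mathbb E\langle\hat e(J),e_0\rangle^2,$$
where $\hat e$ ranges over all measurable maps to unit vectors. Blind guessing gives $1/n$. The estimators we exhibit are rotation equivariant, so they achieve the same overlap at every fixed input of norm $r$.

Almost surely $J$ has rank $d=\min_l n_l$. For $k\le d$, let $\kappa_k$ be the squared length of the projection of $e_0$ onto the span of the first $k$ rows of $J$.

**Asymptotic regime.** Limits are taken along any sequence of architectures with $n\to\infty$ and
$$n/C\le n_l\le Cn\quad(l<L),\qquad 1\le m\le Cn,$$
where $C,K,c,r$ are fixed. The depth $L$ may depend on $n$ in any way. We use $o_P$ and $O_P$ for bounds in probability, and "w.h.p." for "with probability tending to one".

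## 3 Results

### 3.1 Distribution of the Row Space

**Theorem 3.1 (Law of $\kappa_k$).** *For any architecture and $1\le k\le d$, we have $\kappa_k\overset d=\kappa^{(0)}$, where for $l=L,\dots,1$*
$$\kappa^{(l-1)}=\frac{Y_l}{Y_l+\chi^2_{n_{l-1}-k}},\qquad Y_l=\Big(\sqrt{\hat\rho_l\kappa^{(l)}}\,\|\Xi_l\|+\sqrt{1-\hat\rho_l}\,Z_l\Big)^2+(1-\hat\rho_l)\chi^2_{k-1}.\tag{1}$$
*Here $Y_L\sim\chi^2_k$ because $\hat\rho_L=0$. The standard Gaussians $Z_l$ and the chi-squared variables are independent of each other and of the $\Xi_l$. Given $\Xi_1,\dots,\Xi_l$, the variable $\kappa^{(l)}$ is stochastically at least $\mathrm{Beta}(\frac k2,\frac{n_l-k}2)$. With zero biases,*
$$\frac1{\kappa_k}\overset d=\sum_{l=0}^LQ_1\cdots Q_l,\qquad Q_l=\frac{\chi^2_{n_{l-1}-k}}{\|\Xi_l\|^2}\ \ (l<L),\qquad Q_L=\frac{\chi^2_{n_{L-1}-k}}{\chi^2_k}.\tag{2}$$

Appendix A contains the proof. It also shows that for $K=2$ the Jacobian is independent of the input, so that $R=1/n$. From now on $K\ge3$.

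### 3.2 Optimal Recovery with Zero Biases

Define
$$F(s)=(M-1)\sum_{l=1}^{L-1}M^{-l}\prod_{j=0}^{l-1}\Big(1+\frac s{n_j}\Big),\qquad H=\sum_{l=0}^{L-1}\frac{n}{n_lM^l}.$$
The polynomial $F$ increases on $[0,\infty)$ and $F(0)=1-M^{1-L}$. Hence $F(s_*)=1$ for a unique $s_*>0$.

**Theorem 3.2 (Optimal overlap).** *Let the biases be zero.*

*(i) If $m\to\infty$, then*
$$R=\frac1{nF'(s_*)}\Big[1-\sum_{l=0}^L\frac{s_*}{n_l+s_*}\Big]_++o(1).$$

*(ii) If $L\to\infty$ or $m=o(n)$, then*
$$R=\mathbb E\Big[\Big(H+\frac{nM^{1-L}}{\chi^2_m}\Big)^{-1}\Big]+o(1).$$

*In both cases the top right singular vector of $J$ has overlap $R-o(1)$.*

Every sequence of architectures in our regime has a subsequence covered by (i) or (ii).

The proof occupies Appendices B–E. The main difficulty is to exclude that some other singular vector, possibly with an exponentially small singular value, is a better estimator. The first $k$ rows of $J$ form a random sketch of $J$. Therefore $\kappa_k$ is a smoothed distribution function of the weights that $e_0$ places on the singular vectors. We invert this smoothing and read the weights off Theorem 3.1, which holds at every depth.

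### 3.3 Optimal Recovery with Gaussian Biases

Put $r_0=r$, $r_l^2=cM(1+r_{l-1}^2)$ and $\rho_l=r_{l-1}^2/(1+r_{l-1}^2)$.

**Theorem 3.3 (Critical variance).** *Let the biases be Gaussian, let $n_1=\dots=n_{L-1}=n$, and let $L/\log n\to\infty$. Then*
$$R\to\Big(\sum_{l=0}^\infty\prod_{j=1}^l\frac1{M\rho_j}\Big)^{-1}.$$
*The limit is positive if and only if $c>1/M^2$. It is attained by normalizing any single row of $J$.*

Appendix F contains the proof.

## 4 Implications to Architecture and Initialization

**Corollary 4.1 (Thresholds).** *Let the biases be zero and $n_1=\dots=n_{L-1}=n$.*

*(i) If $m=n$ and $L$ is fixed, then $R$ has a positive limit if and only if*
$$(M-1)\sum_{l=1}^{L-1}\Big(\frac{L+1}{LM}\Big)^l>1.$$

*(ii) If $L-\log_M(n/m)\to-\infty$, then $R\to0$. If $L-\log_M(n/m)\to+\infty$, then $R\to1-1/M$.*

*Proof.* In (i), the bracket in Theorem 3.2(i) is positive exactly when $s_*<n/L$, that is, when $F(n/L)>1$. Part (ii) follows from Theorem 3.2(ii), since $H\to M/(M-1)$ as $L\to\infty$. ∎

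The table uses the values of $M$ from Tseran & Montúfar (2023).

| Rank $K$ | 3 | 4 | 5 |
|---|---|---|---|
| $M$ | 1.276 | 1.551 | 1.800 |
| Fewest hidden layers for recovery in (i) | 5 | 3 | 2 |
| Overlap $1-1/M$ of deep networks | 0.216 | 0.355 | 0.444 |
| Critical variance $1/M^2$ | 0.615 | 0.416 | 0.309 |

**Architecture.** Dividing the number of outputs by $M$ delays recovery by only one layer. Once $L-\log_Mn\to\infty$, additional outputs no longer help the observer.

**Initialization.** With Gaussian biases and $c=1/M$ we have $r_l^2=r^2+l$. The limit in Theorem 3.3 is then
$$\Big(1-\frac1M\Big)\frac{(M-1)r^2}{1+(M-1)r^2}.$$
For $c<1/M$ and the stationary input norm $r^2=cM/(1-cM)$, the limit is $[1-1/(cM^2)]_+$. The maxout initialization thus lies strictly inside the range where gradients reveal the input.

## 5 Discussion

The dependence of the maxout Jacobian on the input is strong enough to be partly inverted from one sample, without the weights. We determined the extent of this inversion and showed that simple estimators are optimal.

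**Limitations.** We treat fully-connected Gaussian networks at initialization, with hidden widths comparable to the input dimension. With Gaussian biases we determine $R$ only for equal widths and $L\gg\log n$. The upper bounds assume a uniformly random input direction, and prior knowledge such as sparsity could help the observer.

**Future work.** It would be interesting to treat convolutional networks with max-pooling, and to learn how much of the effect survives training.

## References

- Adebayo, Gilmer, Muelly, Goodfellow, Hardt, Kim. Sanity checks for saliency maps. NeurIPS, 2018.
- Bai, Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. Ann. Probab., 1998.
- Baik, Ben Arous, Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab., 2005.
- Bruna, Szlam, LeCun. Signal recovery from pooling representations. ICML, 2014.
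- Dadoun, Hayou, Salam, Seddik, Youssef. On the stability of the Jacobian matrix in deep neural networks. arXiv:2506.08764, 2025.
- Dereziński, Liang, Liao, Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. NeurIPS, 2020.
- Goodfellow, Warde-Farley, Mirza, Courville, Bengio. Maxout networks. ICML, 2013.
- Halko, Martinsson, Tropp. Finding structure with randomness. SIAM Review, 2011.
- Hanin, Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys., 2020.
- Hanin, Paouris. Non-asymptotic results for singular values of Gaussian matrix products. GAFA, 2021.
- Müller. On the asymptotic eigenvalue distribution of concatenated vector-valued fading channels. IEEE Trans. Inf. Theory, 2002.
- Newman. The distribution of Lyapunov exponents: exact results for random matrices. Comm. Math. Phys., 1986.
- Nie, Zhang, Patel. A theoretical explanation for perplexing behaviors of backpropagation-based visualizations. ICML, 2018.
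- Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statistica Sinica, 2007.
- Pennington, Schoenholz, Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. NeurIPS, 2017.
- Perry, Wein, Bandeira, Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. Ann. Statist., 2018.
- Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. J. Multivariate Anal., 1995.
- Tseran, Montúfar. Expected gradients of maxout networks and consequences to parameter initialization. ICML, 2023.
- Wang, Wu, Fan. Nonlinear spiked covariance matrices and signal propagation in deep neural networks. COLT, 2024.

# Appendix

Appendix A proves the exact law, and Appendix B reduces estimation to singular vectors. Appendices C and D treat growing and fixed depth. Appendices E and F complete the proofs of Theorems 3.2 and 3.3.

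## A Distribution of the Row Space

Let $X_l$ be the matrix of weight rows selected by layer $l$, rescaled so that the weights before selection have variance $1/n_l$. Deterministic factors do not affect $R$ or $\kappa_k$, so we take $J=X_L\cdots X_1$. Put $e_l=x^{(l)}/\|x^{(l)}\|$ for $l<L$.

There are finitely many possible selections, so a nonzero polynomial in the entries of the $X_l$ is almost surely nonzero. In particular, any $d$ rows of $J$ are linearly independent and its nonzero singular values are simple.

The next lemma is a matrix form of the decomposition behind Tseran & Montúfar (2023, Theorem 3.3).

**Lemma A.1.** *There are standard Gaussian vectors $g_l$ and matrices $G_l$, independent of each other and of $e_0,\Xi_1,\dots,\Xi_{L-1}$, such that*
$$\sqrt{n_l}\,X_l=\big(\sqrt{\hat\rho_l}\,\Xi_l+\sqrt{1-\hat\rho_l}\,g_l\big)e_{l-1}^T+G_l(I-e_{l-1}e_{l-1}^T).$$

*Proof.* For $l=L$ this is immediate, with $\Xi_L=0$. For $l<L$, condition on the earlier layers. Let $V$ and $\beta$ be the standardized weight vector and bias of one pre-activation. Put
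$$z=\sqrt{\hat\rho_l}\langle V,e_{l-1}\rangle+\sqrt{1-\hat\rho_l}\,\beta,\qquad z'=\sqrt{1-\hat\rho_l}\langle V,e_{l-1}\rangle-\sqrt{\hat\rho_l}\,\beta.$$
Then $z$, $z'$ and the part of $V$ orthogonal to $e_{l-1}$ are independent and standard Gaussian. Moreover $\langle V,e_{l-1}\rangle=\sqrt{\hat\rho_l}z+\sqrt{1-\hat\rho_l}z'$. The unit selects the largest $z$, which leaves the law of the other two components unchanged. ∎

An entry of $\Xi_l$ lies in $[-t,t]$ with probability $p^K-(1-p)^K\le2p-1$, where $p=\Pr(N(0,1)\le t)$. Equality holds for $K=2$, and for $K\ge3$ and $t>0$ the inequality is strict. Hence
$$\|\Xi_l\|^2\ge_{st}\chi^2_{n_l}\qquad(l<L).\tag{3}$$

**Proof of Theorem 3.1.** Let the columns of $U_l$ be an orthonormal basis of the span of the first $k$ rows of $X_L\cdots X_{l+1}$, and put $\kappa^{(l)}=\|U_l^Te_l\|^2$. Condition on $e_0$, on all $\Xi_j$ and on the layers above $l$. In an orthonormal basis starting with $e_{l-1}$,
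$$\sqrt{n_l}\,U_l^TX_l=[\,y\ \ \Gamma\,],\qquad y=\sqrt{\hat\rho_l}\,U_l^T\Xi_l+\sqrt{1-\hat\rho_l}\,U_l^Tg_l,\tag{4}$$
where $\Gamma$ is an independent standard Gaussian $k\times(n_{l-1}-1)$ matrix. Since $\Xi_l=\|\Xi_l\|e_l$, the variable $\|y\|^2$ has the law of $Y_l$.

If $k=n_{l-1}$, then $\kappa^{(l-1)}=1$, as claimed. Otherwise
$$\kappa^{(l-1)}=y^T(yy^T+\Gamma\Gamma^T)^{-1}y=\frac{\tau}{1+\tau},\qquad\tau=y^T(\Gamma\Gamma^T)^{-1}y.$$
By the standard inverse Wishart identity, $\|y\|^2/\tau$ is $\chi^2_{n_{l-1}-k}$ and independent of $y$. This proves (1). Taking reciprocals gives (2).

The stochastic bound is an equality for $l=L-1$. Suppose it holds for $l$. By (3), given $\Xi_1,\dots,\Xi_{l-1}$, the variable $\kappa^{(l)}\|\Xi_l\|^2$ dominates the product of independent $\mathrm{Beta}(\frac k2,\frac{n_l-k}2)$ and $\chi^2_{n_l}$ variables. This product is $\chi^2_k$. The variable $Y_l$ is stochastically increasing in $\kappa^{(l)}\|\Xi_l\|^2$, and it is $\chi^2_k$ when the latter is $\chi^2_k$. Thus $Y_l\ge_{st}\chi^2_k$, which gives the bound for $l-1$. ∎

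**Remark A.2 (Rank two).** Let $K=2$. Suppose $X_L\cdots X_{l+1}$ has the law of a Gaussian product and is independent of the input and the lower layers. Then we may replace $X_l$ by $OX_l$, with $O$ Haar orthogonal. Since (3) is an equality, $OX_l$ is a Gaussian matrix independent of the input and the earlier layers. By downward induction, $J$ is independent of $e_0$.

## B Reduction to Singular Vectors

Let $\lambda_1>\dots>\lambda_d$ be the nonzero eigenvalues of $S=J^TJ$, with unit eigenvectors $v_i$. Put $w_i=\langle v_i,e_0\rangle^2$, so that $\sum_iw_i=\kappa_d$.

**Lemma B.1.** $\ \mathbb Ew_1\le R\le\mathbb E\max_{i\le d}w_i+1/n$.

*Proof.* The first inequality is clear. For the second, note that $R=\mathbb E\lambda_{\max}(\Phi(J))$, where $\Phi(J)=\mathbb E[e_0e_0^T\mid J]$.

For orthogonal $O,O'$, the pair $(O'JO^T,Oe_0)$ has the law of $(J,e_0)$. Averaging over Haar measure gives a version of $\Phi$ with $\Phi(O'JO^T)=O\Phi(J)O^T$. If $O$ commutes with $S$, then $JO^T=O'J$ for some $O'$, so $O$ commutes with $\Phi(J)$.

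Therefore each $v_i$ is an eigenvector of $\Phi(J)$, with eigenvalue $\mathbb E[w_i\mid J]$. If $d<n$, then $\Phi(J)$ acts on $\ker S$ as the scalar $\mathbb E[1-\kappa_d\mid J]/(n-d)$. This scalar has mean at most $1/n$, because $\mathbb E\kappa_d\ge d/n$ by Theorem 3.1. ∎

The next lemma adapts calculations from randomized linear algebra (Halko et al., 2011; Dereziński et al., 2020). For $k<d$, let $b_1,\dots,b_d$ be independent standard Gaussian vectors in $\mathbb R^k$. Let $\Pi$ be the projection onto the row space of $[\sqrt{\lambda_1}b_1,\dots,\sqrt{\lambda_d}b_d]$, and put $p_i=\mathbb E[\Pi_{ii}\mid S]$. The Sherman–Morrison formula gives
$$\Pi_{ii}=\frac{\lambda_i\tau_i}{1+\lambda_i\tau_i},\qquad\tau_i=b_i^T\Omega_i^{-1}b_i,\qquad\Omega_i=\sum_{j\ne i}\lambda_jb_jb_j^T.\tag{5}$$

**Lemma B.2.** *We have $\mathbb E[\kappa_k\mid S,e_0]=\sum_ip_iw_i$. If $2\le q<k$ and $k+q\le d$, then*
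$$1-p_i\le\frac{d\,\lambda_{k-q}}{(q-1)\lambda_i}\quad(i\le k-q),\qquad p_i\le\frac{k\,\lambda_i}{(q-1)\lambda_{k+q}}\quad(i>k+q).$$

*Proof.* Given $(S,e_0)$, the law of $J$ is invariant under left rotations. So the projection onto its first $k$ rows, written in the basis $(v_i)$, has the law of $\Pi$. The symmetries $b_i\mapsto-b_i$ show that the off-diagonal entries of $\Pi$ have mean zero. This proves the identity.

For $i\le k-q$, let $y$ be the shortest vector with $\sqrt{\lambda_j}\langle b_j,y\rangle=\delta_{ij}$ for all $j\le k-q$. The inverse Wishart mean gives $\mathbb E\|y\|^2=1/((q-1)\lambda_i)$. The vector $(\sqrt{\lambda_j}\langle b_j,y\rangle)_{j\le d}$ lies in the range of $\Pi$. Its expected squared distance from the $i$th basis vector is $\mathbb E\|y\|^2\sum_{j>k-q}\lambda_j$, which gives the first bound.

For $i>k+q$, use $\Pi_{ii}\le\lambda_i\tau_i$, the inequality $\Omega_i\succeq\lambda_{k+q}\sum_{j\le k+q}b_jb_j^T$, and the inverse Wishart mean. ∎

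## C Networks of Growing Depth

**Proposition C.1.** *Consider either choice of biases and let $L\to\infty$. Suppose that for each fixed $l$ we have $n_l/n\to\gamma_l$ and $\hat\rho_l\to\rho_l>0$ in probability, with $\rho_l$ deterministic. Then*
$$\max_{i\le d}w_i\le\frac1{H_\infty}+o_P(1),\qquad H_\infty=\sum_{l=0}^\infty\frac1{\gamma_l}\prod_{j=1}^l\frac1{M\rho_j}\in[1,\infty].$$

*Proof.* Pass to a subsequence with $d/n\to\delta$.

**Step 1: the limit of $\kappa_k$.** Let $k/n\to\theta\in[0,\delta]$, and define the increasing maps
$$T_l^\theta(\kappa)=\frac{y}{y+\gamma_{l-1}-\theta},\qquad y=M\rho_l\gamma_l\kappa+(1-\rho_l)\theta.$$
Theorem 3.1 gives $\kappa^{(l)}\ge\theta/\gamma_l-o_P(1)$, which keeps the denominators away from zero. By (1) and the law of large numbers, for each fixed $\ell$,
$$\kappa_k=T_1^\theta\circ\dots\circ T_\ell^\theta(\kappa^{(\ell)})+o_P(1).\tag{6}$$
The reciprocal of $T_1^0\circ\dots\circ T_\ell^0(1)$ is the partial sum of $H_\infty$ up to $l=\ell$. If $\delta=0$, the proposition now follows from $w_i\le\kappa_d$.

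Assume $\delta>0$ and $\theta>0$. The map $T_l^\theta$ sends $[\theta/\gamma_l,1]$ into $[\theta/\gamma_{l-1},1]$, and on this interval
$$\frac{d\log T_l^\theta}{d\log\kappa}\le1-T_l^\theta\le1-\frac\theta C.$$
So as $\ell\to\infty$ the images of the compositions in (6) shrink to a point $f(\theta)$, locally uniformly in $\theta\in(0,\delta]$. Hence $f$ is continuous on $(0,\delta]$ and $\kappa_k\to f(\theta)$ in probability. Since $f(\theta)\le T_1^\theta\circ\dots\circ T_\ell^\theta(1)$ for every $\ell$,
$$\limsup_{\theta\downarrow0}f(\theta)\le1/H_\infty.\tag{7}$$

**Step 2: the singular values spread out.** We claim that
$$\lambda_{\lfloor\theta n\rfloor}/\lambda_{\lfloor\theta'n\rfloor}\to\infty\quad\text{in probability, for }0<\theta<\theta'<\delta.\tag{8}$$
Let $k\le\theta'n$, and let $\Delta_k$ be the Gram determinant of the first $k$ rows of $J$. By (4), $\Delta_k$ is the product over the layers of $n_l^{-k}\det(yy^T+\Gamma\Gamma^T)$. Put
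$$\bar\Delta_k=\prod_{l=1}^L\prod_{i=1}^k\frac{n_{l-1}-i}{n_l}.$$

For a lower bound, drop $yy^T$. By Bartlett's decomposition, $\det\Gamma\Gamma^T$ is a product of independent variables $\chi^2_{n_{l-1}-i}$, $i\le k$, and these are independent across layers. The variable $\log(\chi^2_a/a)$ has mean and variance $O(1/a)$. Thus $\log\Delta_k\ge\log\bar\Delta_k-O_P(L)$.

For an upper bound, use
$$\mathbb E_\Gamma\det(yy^T+\Gamma\Gamma^T)=\Big(1+\frac{\|y\|^2}{n_{l-1}-k}\Big)\prod_{i=1}^k(n_{l-1}-i),\qquad\|y\|^2\le\|\Xi_l\|^2+\|g_l\|^2.$$
Integrating out $G_1,\dots,G_L$ in this order, and then the $\Xi_l$ and $g_l$, gives $\mathbb E\Delta_k\le e^{O(L)}\bar\Delta_k$.

The product $\lambda_1\cdots\lambda_k$ is at least $\Delta_k$. It is at most the sum of the principal $k\times k$ minors of $JJ^T$. There are at most $2^m$ of these, each with the law of $\Delta_k$. With Markov's inequality we obtain
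$$\sum_{i\le k}\log\lambda_i=\log\bar\Delta_k+O_P(n+L).$$
Take the second difference of this identity at $k,k+q,k+2q$, where $k=\lfloor\theta n\rfloor$ and $q=\lfloor(\theta'-\theta)n/2\rfloor$:
$$q\log\frac{\lambda_k}{\lambda_{k+2q}}\ge\sum_{i=k+1}^{k+q}\log\frac{\lambda_i}{\lambda_{i+q}}\ge\frac{Lq^2}{Cn}-O_P(n+L).$$
Since $n+L=o(nL)$, this proves (8).

**Step 3: removing the smoothing.** Put $W(j)=\sum_{i\le j}w_i$. Let $k=\lfloor\theta n\rfloor$ and $q=\lfloor\varepsilon n\rfloor$, with $2\varepsilon<\theta<\delta-2\varepsilon$. By (8) and Lemma B.2, $p_i=1-o_P(1)$ uniformly for $i\le k-2q$, and $p_i=o_P(1)$ uniformly for $i>k+2q$. By Step 1, $\sum_ip_iw_i\to f(\theta)$ in probability. Hence
$$W(k-2q)-o_P(1)\le f(\theta)\le W(k+2q)+o_P(1).$$
Continuity of $f$ gives $W(\lfloor\theta n\rfloor)\to f(\theta)$ for all $\theta\in(0,\delta)$. Also $W(d)=\kappa_d\to f(\delta)$.

As $f$ is uniformly continuous on $[\varepsilon,\delta]$, it follows that $\max_{i>\varepsilon n}w_i=o_P(1)$. The remaining $w_i$ are at most $f(\varepsilon)+o_P(1)$. Let $\varepsilon\downarrow0$ and apply (7). ∎

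## D Networks of Fixed Depth

In Appendices D and E the biases are zero. Put $e_L=g_L/\|g_L\|$, $a_L^2=\|g_L\|^2/m$, and $a_l^2=\|\Xi_l\|^2/n_l$ for $l<L$. Lemma A.1 gives $X_le_{l-1}=a_le_l$, so the $X_l$ are block triangular in orthonormal bases starting with the $e_l$. Consequently, at any depth,
$$S=\xi\xi^T+P^TP,\qquad\xi=J^Te_L,\qquad\lambda_2\le\|P\|^2.\tag{9}$$
Here $P=P_L\cdots P_1$ acts on $e_0^\perp$. The $P_l$ are independent $(n_l-1)\times(n_{l-1}-1)$ matrices with i.i.d. $N(0,1/n_l)$ entries.

Now let $L$ be fixed and $n_l/n\to\gamma_l>0$ for all $l\le L$, so that $\gamma_0=1$. In this appendix we measure $s$ in units of $n$ and write
$$B_l(s)=\prod_{j=0}^{l-1}\Big(1+\frac s{\gamma_j}\Big),\qquad F=(M-1)\sum_{l=1}^{L-1}\frac{B_l}{M^l},\qquad\zeta(s)=\frac{B_{L+1}(s)}s.$$

We use the following known facts about Gaussian products. The eigenvalue distribution of $P^TP$ converges in probability to a compactly supported law $\mu$. Its transform $s(z)=\int\frac\lambda{z-\lambda}\,d\mu(\lambda)$ satisfies $\zeta(s(z))=z$. Moreover $\|P\|^2$ converges to the right endpoint of the support of $\mu$, which is $\lambda_+=\min_{s>0}\zeta(s)$. These facts follow by applying Silverstein (1995) and Bai & Silverstein (1998) one factor at a time; see Müller (2002) for the formula. By (9), $\mu$ is also the limiting eigenvalue distribution of $S$.

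**Proposition D.1.** *In probability, $\max_{2\le i\le d}w_i\to0$ and*
$$w_1\to\frac1{F'(s_*)}\Big[1-\sum_{l=0}^L\frac{s_*}{\gamma_l+s_*}\Big]_+.$$

*Proof.* Let $\nu_n=\sum_iw_i\delta_{\lambda_i}+(1-\kappa_d)\delta_0$, and put $\delta=\min_l\gamma_l$. W.h.p. $\nu_n$ is supported in a fixed compact set.

**Step 1: the limit of $\nu_n$.** For $t>0$ put $\theta=-s(-t)$. By the rank of $S$, we have $0<\theta<\delta$. As $t\downarrow0$, the number $-\theta$ tends to a zero of $\zeta$, so $\theta\uparrow\delta$ and $\mu((0,\infty))=\delta$.

Fix $t$ and take $k=\lfloor\theta n\rfloor$ in (5). For small $\varepsilon>0$, the eigenvalue $\lambda_{k+\lfloor\varepsilon n\rfloor}$ is w.h.p. bounded below by a positive constant. The exponential tail bound for the least singular value of a rectangular Gaussian matrix then shows that w.h.p. $\|\Omega_i^{-1}\|=O(1/n)$ for all $i$.

By the Hanson–Wright inequality, $\max_i|\tau_i-\operatorname{tr}\Omega_i^{-1}|=o_P(1)$. Each $\operatorname{tr}\Omega_i^{-1}$ is within $\|\Omega_i^{-1}\|$ of $\tau=\operatorname{tr}(\sum_j\lambda_jb_jb_j^T)^{-1}$. The identity $\sum_i\Pi_{ii}=k$ now forces $\tau\to1/t$. Hence $p_i=\lambda_i/(\lambda_i+t)+o_P(1)$, uniformly in $i$.

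On the other hand, (2) gives $\kappa_k\to1/D(-\theta)$ whenever $k/n\to\theta\in(0,\delta]$, where
$$D(s)=\sum_{l=0}^{L-1}\frac{B_l(s)}{\gamma_lM^l}-\frac{B_L(s)}{M^{L-1}s}=\frac{F(s)-1}s.\tag{10}$$
The second equality follows from $sB_l/\gamma_l=B_{l+1}-B_l$.

By Lemma B.2, $\int\frac\lambda{\lambda+t}\,d\nu_n\to1/D(s(-t))$ for every $t>0$. Thus $\nu_n$ converges weakly in probability to a law $\nu$. By analytic continuation,
$$\int\frac\lambda{z-\lambda}\,d\nu(\lambda)=-\frac1{D(s(z))},\qquad z\notin[0,\infty).\tag{11}$$
Letting $t\downarrow0$ gives $\nu((0,\infty))=1/D(-\delta)=\lim\kappa_d$. So no weight escapes to small nonzero eigenvalues: for continuity points $\eta>0$,
$$\nu_n((0,\eta])\to\nu((0,\eta]).\tag{12}$$

**Step 2: the atoms of $\nu$.** For $\operatorname{Im}z>0$, the numbers $s=s(z)$ and $1+s/\gamma_l$ lie in the lower half-plane. Their principal arguments satisfy
$$\sum_{l=0}^L\arg(1+s/\gamma_l)=\arg s+\arg z>\arg s>-\pi.\tag{13}$$
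Indeed, the equality holds modulo $2\pi$, both sides are continuous, and both tend to $0$ as $z\to i\infty$.

It follows that $\operatorname{Im}B_l\le0$ and $\operatorname{Im}(B_L/s)>0$. Every term in the first expression in (10) therefore has nonpositive imaginary part. Keeping only the term $l=1$ gives
$$|D(s)|\ge|\operatorname{Im}s|/(\gamma_1M).$$

Suppose $\nu$ has an atom at $\lambda>0$, and let $z=\lambda+i\varepsilon$ with $\varepsilon\downarrow0$. By (11), $|D(s)|=O(\varepsilon)$, and hence $|\operatorname{Im}s|=O(\varepsilon)$. Since $\zeta(s)=z$, the value $s$ stays away from $0$ and $\infty$. Any limit point $s_0$ is thus real and nonzero, and it satisfies
$$F(s_0)=1,\qquad\zeta(s_0)=\lambda,\qquad\zeta'(s_0)=\lim\frac{\varepsilon}{\operatorname{Im}s}<0.$$

If $s_0<0$, then by (13) at most one factor $1+s_0/\gamma_l$ is negative, and the others lie in $[0,1)$. All $B_l(s_0)$ are then at most $1$, so $F(s_0)\le F(0)<1$, a contradiction. Hence $s_0=s_*$. The only possible positive atom is at $\lambda_*=\zeta(s_*)$, and it requires
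$$-\frac{s_*\zeta'(s_*)}{\zeta(s_*)}=1-\sum_{l=0}^L\frac{s_*}{\gamma_l+s_*}>0.\tag{14}$$

**Step 3: conclusion.** If (14) fails, then $\nu$ has no positive atom. Weak convergence and (12) give $\max_iw_i=o_P(1)$.

If (14) holds, then $s_*$ lies to the left of the minimizer of $\zeta$. So $\lambda_*>\lambda_+$ and $s(\lambda_*)=s_*$. The right side of (11) has a simple pole at $\lambda_*$, with residue $-s_*\zeta'(s_*)/F'(s_*)$. Dividing by $\lambda_*$ shows that $\nu(\{\lambda_*\})$ equals the claimed limit. By (9), $\lambda_2\le\lambda_++o_P(1)$, so this atom is carried by $v_1$ alone. The other $w_i$ tend to zero uniformly, as before. ∎

## E Proof of Theorem 3.2

It suffices to argue along subsequences. We may assume that $m/n$ and each $n_l/n$ converge, and that $L$ is constant or tends to infinity. We may also assume that either $L=O(\log n)$ or $L/\log n\to\infty$, and that $\omega=nM^{1-L}/m$ converges in $[0,\infty]$.

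If $L$ is constant and $m/n$ has a positive limit, then Proposition D.1 and Lemma B.1 prove (i). All other cases fall under (ii). We prove (ii) and then compare the two formulas.

**A random series.** Let $k=o(n)$, and define $Q_l$ as in (2), but with $\chi^2_m$ as the denominator of $Q_L$. We claim that
$$\sum_{l=0}^LQ_1\cdots Q_l=(1+o_P(1))\Big(H+\frac{nM^{1-L}}{\chi^2_m}\Big).\tag{15}$$
By (3), the variables $a_l^{-2}$, $l<L$, are uniformly integrable, so their means tend to $1/M$ uniformly. Fix $1<M_1<M$. For large $n$ we get $\mathbb EQ_1\cdots Q_l\le CM_1^{-l}$ for all $l<L$. Together with the law of large numbers, this shows that the terms with $l<L$ sum to $H+o_P(1)$.

If $L/\log n\to\infty$, the last terms on both sides of (15) are $o_P(1)$. If $L=O(\log n)$, Chebyshev's inequality shows that w.h.p. all $\|\Xi_l\|^2$ and $\chi^2_{n_{l-1}-k}$ are within a factor $1\pm n^{-1/4}$ of their means. The last term on the left is then
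$$(1+o_P(1))\frac{nM^{1-L}}{\chi^2_m}\prod_{l<L}\Big(1-\frac k{n_l}\Big).$$
We need (15) only for $k\in\{1,m\}$, and we restrict the claim to these values. If $kL=o(n)$, the product tends to one. Otherwise $k=m$ and, along a subsequence, $n/m=O(L)$ with $L\to\infty$. Then $\omega\to0$ and both last terms are $o_P(1)$. This proves (15).

**Upper bound.** If $m=o(n)$, then $\max_iw_i\le\kappa_m$. Apply (2), (15) with $k=m$, and Lemma B.1. Otherwise $L\to\infty$ and $\omega\to0$. Apply Proposition C.1 with $\rho_l=1$, noting that $H\to H_\infty$, and then Lemma B.1.

**Lower bound.** If $\omega\to\infty$, the expression in (ii) tends to zero and there is nothing to prove. So let $\omega$ be bounded, which forces $L\to\infty$.

Applying $X_l^T$ to a vector $y$ independent of $G_l$ gives the component $a_l\langle y,e_l\rangle$ along $e_{l-1}$. The orthogonal component has squared length $\|y\|^2\chi^2_{n_{l-1}-1}/n_l$. Hence $\langle\xi,e_0\rangle^2=\prod_la_l^2$, and $\|\xi\|^2/\langle\xi,e_0\rangle^2$ is the series (15) with $k=1$. It remains to show that $\hat\xi=\xi/\|\xi\|$ satisfies $\langle\hat\xi,v_1\rangle^2\to1$.

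If $L/\log n\to\infty$, this follows from (9), since $\mathbb E\|P\|_F^2\le n$ and $\|\xi\|^{-2}=O_P(M_1^{-L})$.

Let $L=O(\log n)$ and $P'=P_{L-1}\cdots P_1$. For a standard Gaussian matrix $G$ with $p$ rows and a fixed matrix $A$, Gordon's inequality states that
$$\mathbb E\|GA\|\le\sqrt p\,\|A\|+\|A\|_F$$
(Halko et al., 2011, Proposition 10.1). Every partial product of the $P_l$ has expected squared Frobenius norm at most $n$. Iterating the inequality gives $\mathbb E\|P'\|=O(L)$.

The squared norm of each column of $P'$ is a product of independent variables $\chi^2_{n_l-1}/n_l$, so it tends to $1$ in mean square. Thus $\|P'\|_F^2=(1+o_P(1))n$. One more use of Gordon's inequality, with Gaussian concentration, gives $\|P\|\le\|P'\|_F/\sqrt m+O_P(L)$. Therefore
$$\|P\|^2\le M^{L-1}(\omega+o_P(1)),\qquad\|\xi\|^2=M^{L-1}(\omega+Ha_L^2+o_P(1)).$$
Since $H\ge1$ and $a_L^{-2}=O_P(1)$, the relative gap $1-\lambda_2/\|\xi\|^2$ is bounded away from zero in probability.

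The block $P_L$ is independent of $(P',\xi)$, so $\|P\hat\xi\|=O_P(L)$. Thus
$$\big\|S\hat\xi-\|\xi\|^2\hat\xi\big\|=\|P^TP\hat\xi\|=o_P(\|\xi\|^2).$$
Expanding $\hat\xi$ in eigenvectors of $S$ gives $\langle\hat\xi,v_1\rangle^2\to1$. This proves (ii), with $v_1$ as the estimator.

**Agreement of the formulas.** Let $m\to\infty$. The expression in (ii) is then $(H+\omega)^{-1}+o(1)$.

If $L$ is constant and $m=o(n)$, this tends to zero. The bracket in (i) also vanishes for large $n$, because $s_*$ is of order $n$.

If $L\to\infty$, then
$$nF'(0)=\sum_{l=0}^{L-2}\frac n{n_l}(M^{-l}-M^{1-L})=H+o(1).$$
Convexity gives $s_*\le M^{1-L}/F'(0)$, so $Ls_*/n\to0$. Hence $F'=(1+o(1))F'(0)$ on $[0,s_*]$, and $s_*=(1+o(1))m\omega/H$. The expression in (i) is therefore
$$\frac{m}{H(m+s_*)}+o(1)=\frac1{H+\omega}+o(1).\qquad∎$$

## F Proof of Theorem 3.3

We have $\|x^{(l)}\|^2=c(1+\|x^{(l-1)}\|^2)\|\Xi_l\|^2/n$, so $\hat\rho_l\to\rho_l$ in probability for each fixed $l$. Proposition C.1 and Lemma B.1 give $\limsup R\le1/H_\infty$, where $H_\infty$ is the series in the theorem.

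As $l\to\infty$, we have $\rho_l\to\rho=\min(1,cM)$, and the convergence is geometric if $cM<1$. Hence $H_\infty<\infty$ exactly when $A=M\rho>1$, that is, when $c>1/M^2$. In the boundary case $A=1$, the terms of the series have a positive limit.

Assume $A>1$. We must show that $\kappa_1\ge1/H_\infty-o_P(1)$. Take $k=1$ in (1) and put $u_l=\sqrt{\kappa^{(l)}}$. Fix $\alpha>1$ with $\alpha^4<A$, and let $\ell=\lceil\log_\alpha n\rceil$, so that $2\ell<L$ for large $n$.

W.h.p. all $\|\Xi_l\|^2$ and $\chi^2_{n-1}$ with $l\le2\ell$ are within a factor $1\pm n^{-1/4}$ of their means. On this event $\hat\rho_l=\rho_l+o(1)$ uniformly for $l\le2\ell$. By (1), there are then constants $\eta>0$ and $l_0$ such that
$$u_{l-1}\ge\min\{\eta,\ \alpha^2u_l-|Z_l|/\sqrt n\},\qquad l_0<l\le\ell.\tag{16}$$

**Leaving the noise level.** Fix an integer $j$, and let $Z,Z'$ be independent standard Gaussians. By the Beta bound in Theorem 3.1, $\sqrt n\,u_{\ell+j}$ is asymptotically stochastically at least $|Z|$.

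Suppose that $\sqrt n\,u_l$ is asymptotically stochastically at least $\sigma|Z|$, where $\ell<l\le\ell+j$. The variable $Z_l$ is independent of $u_l$, and $|a+bZ_l|$ is stochastically increasing in $|a|$. So by (1), $\sqrt n\,u_{l-1}$ is asymptotically stochastically at least
$$|\sqrt A\,\sigma Z+\sqrt{1-\rho}\,Z'|\ge_{st}\sqrt A\,\sigma|Z|.$$
Thus $\sqrt n\,u_\ell$ asymptotically dominates $A^{j/2}|Z|$ for every $j$. It follows that $\sqrt n\,u_\ell\to\infty$ in probability.

**Growth to constant size.** We have $\max_{0\le j<\ell}\alpha^{-j}|Z_{\ell-j}|=O_P(1)$ and $\max_{l\le\ell}|Z_l|=o_P(\sqrt n)$. Hence w.h.p., for all $j<\ell$,
$$|Z_{\ell-j}|/\sqrt n\le(\alpha-1)\min\{\eta,\alpha^ju_\ell\}.$$
Since $\alpha^2-\alpha+1\ge\alpha$, induction in (16) gives $u_{\ell-j}\ge\min\{\eta,\alpha^ju_\ell\}$ for $j\le\ell-l_0$. In particular, $u_l\ge\eta$ w.h.p. for every fixed $l\ge l_0$.

Finally, (6) with $\theta=0$ gives
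$$\frac1{\kappa_1}\le\sum_{i=0}^{l-1}\prod_{j=1}^i\frac1{M\rho_j}+\frac1{\eta^2}\prod_{j=1}^l\frac1{M\rho_j}+o_P(1).$$
The deterministic part of the right side tends to $H_\infty$ as $l\to\infty$. Since $\kappa_1$ is the overlap of the normalized first row of $J$, and the rows are exchangeable, the theorem follows. ∎
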